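# CONVERGENCE RATE ANALYSIS FOR LINE MINIMIZATION AND SUFFICIENT DECREASE RULES AT NONUNIQUE MINIMIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feasible direction methods are studied for the problem $\min_\Omega f$, where $\Omega$ is a bounded convex set in a Banach space $X$ and $f$ is convex with a Lipschitz continuous derivative on $X$. The minimizer need not be unique. It is assumed that $\langle f'(\xi),x-\xi\rangle\ge\gamma\, d(x)^\nu$ on $\Omega$, where $\xi$ is a minimizer and $d$ is the distance to the set of minimizers. Under this condition the worst case order of the conditional gradient method depends on the step length rule. With line minimization the values converge linearly if $\nu=2$ and superlinearly if $1<\nu<2$. With Goldstein's or Armijo's rule the exact worst case order is $n^{-\nu/(2\nu-2)}$ for $1<\nu\le2$, and so only $1/n$ for $\nu=2$. The lower bound holds for all step lengths that satisfy a sufficient decrease inequality with a given constant $\delta$. It is attained on an explicit problem in $\lfloor1/\delta\rfloor+4$ variables, with the subproblems solved at extreme points.

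For Newton's method with $\nu=2$ and $f''$ Lipschitz continuous, the exact worst case order is $n^{-2}$, with Goldstein's rule or line minimization. This example is infinite dimensional. If $\nu=2$ and $f'''$ is uniformly continuous, both methods converge linearly under all three rules.

## 1. Introduction

Let $\Omega$ be a closed bounded convex subset of a real Banach space $X$, and let $f:X\to\mathbb R$ be convex and differentiable. The problem

$$\text{(P)}\qquad \min_{x\in\Omega}f(x)$$

is assumed to have a nonempty solution set $\Omega_f$. In the general scheme (GS) of Hughes [1], iterates are produced by

$$x_{n+1}=x_n+\omega_nu_n,\qquad u_n=\hat x_n-x_n,\qquad \omega_n\in(0,1],$$

where $\hat x_n$ minimizes

$$Q_n(y)=\langle f'(x_n),y-x_n\rangle+\tfrac12\langle M_n(y-x_n),y-x_n\rangle$$

over $\Omega$. The operators $M_n$ are symmetric and nonnegative, with $\|M_n\|\le K$. The scheme includes:

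A. the conditional gradient (Frank–Wolfe) method, $M_n=0$;

B. relaxed gradient projection in Hilbert space, $M_n=\alpha_n^{-1}I$;

C. Newton's method, $M_n=f''(x_n)$.

Put $r(x)=f(x)-\min_\Omega f$, $r_n=r(x_n)$, $d(x)=\operatorname{dist}(x,\Omega_f)$, and

$$G_n=-\langle f'(x_n),u_n\rangle,\qquad g_n(\omega)=\frac{f(x_n)-f(x_n+\omega u_n)}{\omega G_n}.$$

Three step length rules will be compared. *Line minimization* minimizes $f(x_n+\omega u_n)$ over $[0,1]$. The other two fix $\delta\in(0,\frac12)$ and take $\omega_n=1$ if $g_n(1)\ge\delta$. Otherwise *Goldstein's rule* takes any $\omega_n$ with $\delta\le g_n(\omega_n)\le1-\delta$, and *Armijo's rule* takes the largest power of a fixed $\beta\in(0,1)$ that satisfies the sufficient decrease inequality

$$g_n(\omega_n)\ge\delta. \tag{1.1}$$

Rates better than $1/n$ for the conditional gradient method are commonly derived from the condition $\langle f'(\xi),x-\xi\rangle\ge\gamma\|x-\xi\|^\nu$ on $\Omega$, which forces $\Omega_f=\{\xi\}$. Dunn [2] obtained linear convergence for $\nu=2$. Hughes [1, Theorems 3.3, 3.4] proved a hierarchy of rates for Goldstein's rule: finite termination for $\nu=1$, superlinear convergence for $1<\nu<2$, linear convergence for $\nu=2$, and $O(n^{-\nu(\nu-1)/(\nu(\nu-1)-2)})$ for $\nu>2$. For $\nu\ge2$ he requires uniformly conditioned operators, or Allwright's condition $M_n\le f''$ on $\Omega$. These imply, respectively,

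$$\langle M_nu,u\rangle\ge a\|M_n\|\,\|u\|^2,\qquad \forall u\in X,\ \text{with } a>0 \text{ fixed}, \tag{1.2}$$

$$f(y)\ge f(x)+\langle f'(x),y-x\rangle+\tfrac12\langle M_n(y-x),y-x\rangle,\qquad\forall x,y\in\Omega. \tag{1.3}$$

Both admit $M_n=0$.

When there are many minimizers, the corresponding growth condition is

$$\langle f'(\xi),x-\xi\rangle\ge\gamma\,d(x)^\nu,\qquad\forall x\in\Omega,\ \text{with }\xi\in\Omega_f,\ \gamma>0. \tag{1.4}$$

After his Theorem 3.2, Hughes remarks without proof that a generalization of this kind cannot be made. He also regards the choice of step length rule as having little effect on rates. The purpose of this paper is to show that the first assertion is true for Goldstein's rule and false for line minimization. The second therefore fails under (1.4).

The later analyses closest to this one do not separate the rules. Kerdreux, d'Aspremont and Pokutta [3] and Kunisch and Walter [4] obtain the rates above for $\nu\ge2$ at a unique minimizer, with short steps and Armijo steps respectively. Peña [5] derives the same orders for line minimization and backtracking from affine invariant growth properties. Pokutta [6] permits several minimizers under a local dual sharpness condition, and treats short steps and line minimization together. The lower bounds in [7], [8] apply to line minimization itself, and in [9] open loop steps are shown to outperform it. For $\nu=1$, (1.4) describes the weak sharp minima of Burke and Ferris [10], for which finite termination results are classical.

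In Chapters 3 and 4 the following will be established for the conditional gradient method under (1.4).

| | Line minimization | Goldstein's or Armijo's rule (exact worst case order) |
|---|---|---|
| $1<\nu<2$ | superlinear | $n^{-\nu/(2\nu-2)}$ |
| $\nu=2$ | linear | $1/n$ |
| $\nu>2$ | $O(n^{-(\nu-1)/(\nu-2)})$ | $1/n$ |

The lower bound uses only (1.1) and the convention that $\hat x_n$ is an extreme point. Thus no rule that enforces sufficient decrease with a fixed constant avoids it. For Armijo's rule it is attained from almost every starting point, for all large $n$ if $\nu=2$ and along a subsequence if $1<\nu<2$.

Chapter 5 treats Newton's method with $\nu=2$. At a unique minimizer it converges superlinearly [11], and unconstrained regularized versions retain fast convergence at nonisolated minimizers [12]. It will be shown that the method itself can be as slow as $n^{-2}$, even with line minimization.

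Throughout, $f'$ has Lipschitz constant $L$ on all of $X$. This is stronger than the assumption in [1], and the examples satisfy it. Subproblem solutions are assumed to exist, and the process stops if $x_n\in\Omega_f$. The diameter of $\Omega$ is $D$, and

$$\mu=\frac{\nu}{2\nu-2}.$$

The letters $c,C$ denote positive constants that may depend on the problem and the parameters of the method, but not on $n$ or $x_0$.

## 2. General Estimates

The following standard inequality holds in any Banach space:

$$f(y)-f(x)-\langle f'(x),y-x\rangle\ge\frac1{2L}\|f'(y)-f'(x)\|^2. \tag{2.1}$$

Indeed, $h=f-\langle f'(x),\cdot\rangle$ is least at $x$, so $h(x)\le h(y)+\langle h'(y),v\rangle+\frac L2\|v\|^2$ for every $v$, and one takes the infimum over $v$.

For $x,y\in\Omega_f$ the left side of (2.1) is nonpositive. Hence $f'$ is constant on $\Omega_f$. Put

$$\ell(x)=\langle f'(\xi),x-\xi\rangle,\qquad \phi=r-\ell .$$

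Then $\phi$ is convex, $\ell$ vanishes on $\Omega_f$, and on $\Omega$ one has

$$0\le\ell\le r,\qquad 0\le\phi\le\tfrac L2d^2,\qquad\|\phi'\|^2\le2L\phi. \tag{2.2}$$

As in [1, Lemma 2.1], a recursion $r_{n+1}\le r_n-cr_n^k$ with $k>1$ gives $r_n\le Cn^{-1/(k-1)}$. The next lemma collects estimates of the kind used in [1].

**Lemma 2.1.** *In the (GS),*

$$\langle f'(x_n)+M_nu_n,\hat x_n-p\rangle\le0,\qquad\forall p\in\Omega, \tag{2.3}$$

$$\langle M_nu_n,u_n\rangle\le G_n,\qquad\|M_nu_n\|^2\le\|M_n\|G_n. \tag{2.4}$$

*Goldstein's and Armijo's rules give $\omega_n\ge cG_n$. If (1.4) holds with $\nu\le2$, then $G_n\ge cr_n$.*

**Proof.** Inequality (2.3) is the optimality condition for $\hat x_n$. Setting $p=x_n$ and using the Schwarz inequality for $M_n$ gives (2.4).

If $\omega_n<1$, then $g_n(\omega)\le1-\delta$ at $\omega=\omega_n$ or at $\omega=\omega_n/\beta$. Since $g_n(\omega)\ge1-\omega LD^2/(2G_n)$, it follows that $\omega_n\ge cG_n$. This also holds when $\omega_n=1$, because $G_n$ is bounded.

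Finally, compare $\hat x_n$ with $x_n+t(p-x_n)$ for $p\in\Omega_f$ and $t\in[0,1]$. This gives

$$G_n\ge-Q_n(\hat x_n)\ge tr_n-\tfrac K2t^2d(x_n)^2.$$

For $\nu\le2$ one has $d(x_n)^2\le Cr_n$, and a small fixed $t$ yields the last assertion. QED

**Lemma 2.2.** *Let (1.4) hold. Suppose that $B\ge\sqrt{r_n}$ and*

$$\langle f'(x_n),\hat x_n-p\rangle\le B\|\hat x_n-p\|,\qquad\forall p\in\Omega_f.$$

*Then*

$$\gamma\, d(\hat x_n)^\nu\le\ell(\hat x_n)\le CB\,d(\hat x_n). \tag{2.5}$$

*Consequently $d(\hat x_n)\le CB^{1/(\nu-1)}$ if $\nu>1$, and $r(\hat x_n)\le CB^{2\mu}$ if $1<\nu\le2$. For $\nu\le2$ one may always take $B=C\sqrt{G_n}$.*

**Proof.** For $p\in\Omega_f$,

$$\ell(\hat x_n)=\langle f'(x_n)-\phi'(x_n),\hat x_n-p\rangle\le(B+\sqrt{2Lr_n})\,\|\hat x_n-p\|.$$

This proves (2.5). For $\nu\le2$, (2.2) and (1.4) give $r\le C\ell$, and the two consequences follow. The last statement follows from (2.3), (2.4) and $G_n\ge cr_n$. QED

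**Remark 2.1.** For $\nu<2$, (1.4) is equivalent, up to the value of $\gamma$, to the usual growth condition $r\ge\gamma d^\nu$ (compare [1, Lemma 3.2]). That condition and (2.2) give $\ell\ge\frac\gamma2d^\nu$ wherever $d\le\rho$, for some $\rho>0$. If $d(x)>\rho$, a segment from $\xi$ to $x$ contains a point with $d=\rho$, so $\ell(x)\ge\frac\gamma2\rho^\nu\ge c\,d(x)^\nu$.

## 3. Convergence Rates for the Three Step Length Rules

The usual proofs bound the decrease from below by a multiple of $G_n^2/\|u_n\|^2$ and show that $\|u_n\|$ is small. Under (1.4), $x_n$ and $\hat x_n$ may lie near distant points of $\Omega_f$, so this argument fails. For line minimization, however, $\|u_n\|$ can be replaced by $d(\hat x_n)$.

**Theorem 3.1.** *Let (1.4) hold, let $\{M_n\}$ satisfy (1.2) or (1.3), and let $\omega_n$ be obtained by line minimization. Then:*

*(i) if $\nu=1$, the process terminates;*

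*(ii) if $1<\nu<2$, then $r_n\to0$ and $r_{n+1}\le Cr_n^\mu$, where $\mu>1$;*

*(iii) if $\nu=2$, then $r_{n+1}\le(1-c)r_n$;*

*(iv) if $\nu>2$, then $r_n\le Cn^{-(\nu-1)/(\nu-2)}$.*

**Proof.** Put $\Delta=r_n-r_{n+1}$. Since $x_{n+1}$ minimizes $f$ on the segment from $x_n$ to $\hat x_n$,

$$\langle f'(x_{n+1}),x_n-x_{n+1}\rangle\ge0,\qquad\langle f'(x_{n+1}),\hat x_n-x_{n+1}\rangle\ge0.$$

The first inequality and (2.1) give $\|f'(x_{n+1})-f'(x_n)\|^2\le2L\Delta$. The second and the convexity of $f$ give, for every $p\in\Omega_f$,

$$r_{n+1}\le\langle f'(x_{n+1}),\hat x_n-p\rangle\le\langle f'(x_n),\hat x_n-p\rangle+\sqrt{2L\Delta}\,\|\hat x_n-p\|. \tag{3.1}$$

Suppose (1.2) holds. By (2.4), $G_n\ge a\|M_n\|\|u_n\|^2$, and therefore

$$\Delta\ge\frac{G_n}2\min\Big\{1,\frac{G_n}{L\|u_n\|^2}\Big\}\ge c\|M_n\|G_n\ge c\|M_nu_n\|^2.$$

Now (2.3) gives $\langle f'(x_n),\hat x_n-p\rangle\le C\sqrt\Delta\,\|\hat x_n-p\|$.

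Suppose instead that (1.3) holds, and put $v=\hat x_n-p$ and $w=x_n-p$. Then $\langle M_nw,w\rangle\le2r_n$, and (2.3) gives

$$\langle f'(x_n),v\rangle\le\langle M_n(w-v),v\rangle\le\min\{\tfrac12r_n,\ \sqrt{2Kr_n}\,\|v\|\}.$$

In both cases Lemma 2.2 applies with $B=C\sqrt{r_n}$, and (3.1) yields

$$r_{n+1}\le\tfrac12r_n+C\sqrt\Delta\,d(\hat x_n).$$

Thus either $\Delta\ge r_n/4$ or $\Delta\,d(\hat x_n)^2\ge cr_n^2$. In particular $r_n\to0$.

If $\nu=1$, (2.5) forces $d(\hat x_n)=0$ once $r_n$ is small, which proves (i). Part (ii) follows from $r_{n+1}\le r(\hat x_n)$ and Lemma 2.2. For $\nu\ge2$ that lemma gives $d(\hat x_n)^2\le Cr_n^{1/(\nu-1)}$. Hence $\Delta\ge cr_n^{2-1/(\nu-1)}$, which proves (iii) and (iv). QED

**Remark 3.1.** Parts (iii) and (iv) hold for any rule that secures a fixed fraction of the best decrease on the segment. By convexity, one such rule takes the largest $\omega\in\{1,\beta,\beta^2,\dots\}$ with $\langle f'(x_n+\omega u_n),u_n\rangle\le0$.

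**Theorem 3.2.** *Let (1.4) hold with $1<\nu\le2$. For any operator sequence in the (GS), Goldstein's and Armijo's rules give $r_n\le Cn^{-\mu}$.*

**Proof.** By Lemma 2.1, $r_n-r_{n+1}\ge\delta\omega_nG_n\ge cr_n^2$. Hence $r_n\le C/n$, which settles the case $\nu=2$.

Let $\nu<2$. For small $\varepsilon$, let $I$ be the set of consecutive indices with $\varepsilon/2<r_n\le\varepsilon$. It suffices to prove

$$|I|\le C\varepsilon^{2/\nu-2}=C\varepsilon^{-1/\mu}, \tag{3.2}$$

since the theorem then follows by summation over dyadic values of $\varepsilon$.

From the first index of $I$ onward, $0\le\phi(x_n)\le C\varepsilon^{2/\nu}$. For $n\in I$,

$$c\varepsilon\le G_n\le r_n-\langle\phi'(x_n),u_n\rangle\le C\varepsilon^{1/\nu}. \tag{3.3}$$

Lemma 2.2 and (2.2) therefore give, for small $\varepsilon$,

$$r(\hat x_n)\le CG_n^\mu\le(\tfrac12-\delta)G_n,\qquad \phi(\hat x_n)\le CG_n^{1/(\nu-1)}\le CG_n\,\varepsilon^{(2-\nu)/\nu}. \tag{3.4}$$

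A unit step reduces $r_n$ by at least $c\varepsilon$, so $I$ contains at most $C$ unit steps. Each increases $\phi$ by at most $C\varepsilon^{2/\nu}$.

At any other index in $I$ one has $g_n(1)<\delta$, and so $r_n<r(\hat x_n)+\delta G_n\le G_n/2$. By (3.3), $\langle\phi'(x_n),u_n\rangle\le-G_n/2$. Take $t=c_1G_n$, with $c_1\le1/(2LD^2)$ so small that $t\le\omega_n$. Then

$$\phi(x_n+tu_n)\le\phi(x_n)-c_1G_n^2/4.$$

The point $x_{n+1}$ is a convex combination of $x_n+tu_n$ and $\hat x_n$, with weight at most $\omega_n$ on $\hat x_n$. Since $\phi$ is convex and nonnegative, (3.4) gives

$$\phi(x_{n+1})\le\phi(x_n)-c\varepsilon^2+C\varepsilon^{(2-\nu)/\nu}\omega_nG_n.$$

Sum the changes of $\phi$ over $I$ and use $\sum_I\omega_nG_n\le\varepsilon/\delta$. The number of nonunit steps is then at most $C\varepsilon^{2/\nu-2}$, which proves (3.2). QED

For $\nu=2$, three derivatives remove the difference between the rules.

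**Theorem 3.3.** *Let (1.4) hold with $\nu=2$, and let $f$ be three times differentiable with $f'''$ uniformly continuous on $\Omega$. Then $r_{n+1}\le(1-c)r_n$ for any operator sequence in the (GS) and each of the three rules.*

**Proof.** By Lemmas 2.1 and 2.2 one can write $x_n=p+v$ and $\hat x_n=\hat p+\hat v$, with $p,\hat p\in\Omega_f$ and $\|v\|,\|\hat v\|\le C\sqrt{G_n}$. Put $e=\hat p-p$, $p_\omega=p+\omega e$ and $v_\omega=v+\omega(\hat v-v)$. Since $f'$ is constant on $\Omega_f$, one has $\phi'(p_\omega)=0$ and $f''(p_\omega)e=0$. Taylor's formula gives

$$\langle\phi'(x_n+\omega u_n),u_n\rangle=\int_0^1\Big\{f''(p_\omega+tv_\omega)[v_\omega,\hat v-v]+(1-t)f'''(p_\omega+tv_\omega)[v_\omega,v_\omega,e]\Big\}dt.$$

The points $p_\omega+tv_\omega$ lie in $\Omega$, within $D\omega$ of $p+tv$. Also, $f'''$ is bounded on $\Omega$. If $m$ is its modulus of continuity, the right side differs from its value at $\omega=0$ by at most $CG_n(\omega+m(D\omega))$.

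Hence there is a fixed $\bar\omega>0$ such that $g_n>1-\delta$ on $(0,\bar\omega]$. Each rule then reduces $f$ by at least $cG_n$, and $G_n\ge cr_n$. QED

## 4. Lower Bounds for Sufficient Decrease Rules

A conditional gradient sequence will be called *$\delta$-admissible* if every $\hat x_n$ is an extreme point of $\Omega$ and (1.1) holds at every step. Besides Goldstein's and Armijo's rules, (1.1) covers Wolfe's conditions. With $\delta=\frac12$ it covers the short step $\min\{1,G_n/(L\|u_n\|^2)\}$ and its adaptive version [13].

**Theorem 4.1.** *Let $1<\nu\le2$ and $\delta,\beta\in(0,1)$. There are a compact convex set $\Omega\subset\mathbb R^{\lfloor1/\delta\rfloor+4}$ and a convex $f$ with $L=1$ which satisfy (1.4) and have the following properties.*

*(i) For each $N\ge1$ there is an $x_0$ from which every $\delta$-admissible sequence has $r_N\ge cN^{-\mu}$.*

*(ii) Let a $\delta$-admissible sequence take $\omega_n=1$ whenever $g_n(1)\ge\delta$, and $\omega_n\le\beta$ otherwise. If $x_0$ lies off a certain hyperplane, which does not contain $\Omega$, then $\limsup n^\mu r_n\ge c$. For $\nu=2$ one has $\liminf nr_n\ge c$.*

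The functional has a narrowly smoothed kink. That a kink can stop the conditional gradient method is known from nonsmooth examples such as Nesterov's [14]. Here $f$ continues to fall beyond the kink, so line minimization passes through it. The slope beyond it is too small a fraction of the initial slope for (1.1) to permit a long step.

Let $k=\lfloor1/\delta\rfloor+1$, and choose $\kappa\in(0,\frac14]$ so that

$$\sigma=k\delta(1-\kappa)^2/(1+\kappa)>1.$$

Put $\Gamma=2/(1-\beta)$ and $A=2k(2+\Gamma)/(\kappa\delta)$. Let $\Sigma$ be the convex hull of the unit vectors $e_1,\dots,e_{k+1}$ of $\mathbb R^{k+1}$. For $x=(s,y,z)\in\mathbb R^{k+1}\times\mathbb R^2$ define

$$\Omega=\{x:\ s\in\Sigma,\ \Gamma|y|^\nu\le z\le\Gamma\},$$

$$\Lambda(w,q;x)=z+qy-\langle w,s\rangle-\tfrac12q^2-\tfrac12\|w\|^2,$$

$$f(x)=\max\Big\{\Lambda(w,q;x):\ w\ge0,\ \sum_iw_i\ge A|q|^\nu\Big\}. \tag{4.1}$$

Subscripts on $s$ and $w$ denote components in this chapter.

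Up to the sign of $s$, $f-z$ is the conjugate of a function that is strongly convex with modulus 1. Thus $f$ is convex, and $\nabla f=(-w,q,1)$ has Lipschitz constant 1, where $(w,q)$ is the maximizer in (4.1). On $\Omega$,

$$z\le f\le z+\tfrac12y^2\le2z. \tag{4.2}$$

Hence $\Omega_f=\Sigma\times\{(0,0)\}$, $r=f$ and $\ell=z$. Since $d^2=y^2+z^2$, (1.4) holds.

Let $x\in\Omega$ with $y\ne0$. The Kuhn–Tucker conditions for (4.1) give a multiplier $\lambda$ with

$$w_i=\max\{\lambda-s_i,0\},\qquad|y|=|q|+\lambda A\nu|q|^{\nu-1},\qquad qy>0,\qquad\sum_iw_i=A|q|^\nu. \tag{4.3}$$

Here $\lambda>0$, since $\lambda=0$ would give the infeasible pair $(0,y)$. The extreme solutions of the linear subproblem at $x$ are $\hat x=(e_i,\hat y,\hat z)$, where $w_i$ is a largest component of $w$ and

$$\hat y=-\operatorname{sgn}(y)\Big(\frac{|q|}{\nu\Gamma}\Big)^{1/(\nu-1)},\qquad\hat z=\Gamma|\hat y|^\nu,\qquad|\hat y|\le|y|/\Gamma. \tag{4.4}$$

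For $y=0$ one has $\hat y=\hat z=0$. Thus $|y_n|$ and $z_n$ never increase. Also

$$G=w_i-\langle w,s\rangle+R,\qquad R=q(y-\hat y)+z-\hat z,\qquad0\le R\le2|y|^\nu+z. \tag{4.5}$$

**Lemma 4.1.** *There are $c_0,\varepsilon_0>0$ with the following property. Let $x_0=(e_j,y_0,\Gamma|y_0|^\nu)$ with $0<|y_0|=\varepsilon\le\varepsilon_0$, and let $N\le c_0\varepsilon^{2-2\nu}$. Then every $\delta$-admissible sequence satisfies*

$$\sum_{n<N}\omega_n\le\tfrac14,\qquad r_N\ge\varepsilon^\nu.$$

**Proof.** By symmetry let $j=k+1$. Put $t_n=\sum_{m<n}\omega_m$, $\rho=\varepsilon^\nu$ and $\tau=\eta\varepsilon^{2-\nu}$, with $\eta\le\kappa$ to be fixed.

Consider an iterate $x_n=(s,y,z)$ with $t_n\le\tau$. Then

$$s_1+\dots+s_k\le\tau,\qquad(1-2\tau)\varepsilon\le|y|\le\varepsilon,\qquad z\le\Gamma\rho.$$

By (4.3), $\lambda\le s_1+w_1\le\tau+A\rho$, and so

$$|q|\ge\varepsilon\big(1-2\eta-2A\eta-2A^2\varepsilon^{2\nu-2}\big).$$

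Fix $\eta$ and $\varepsilon_0$ so small that these bounds imply $\lambda<\frac34$ and

$$(1-\kappa)A\rho\le\sum_lw_l\le A\rho.$$

Then $w_{k+1}=0$. The largest component $w_i$ is at least $A\rho/(2k)$, and $\langle w,s\rangle\le\kappa w_i$. By (4.5) and the choice of $A$,

$$R\le\kappa\delta w_i,\qquad(1-\kappa)w_i\le G_n\le(1+\kappa)w_i. \tag{4.6}$$

At $x_0$ the first $k$ components of $w$ are equal, so $G_0\le(1+\kappa)A\rho/k$.

The steps are of two kinds. In the first, $w_i$ is the only positive component of $w$. Then

$$\delta G_n\ge\delta(1-\kappa)^2A\rho\ge\sigma G_0. \tag{4.7}$$

In the second, $w_l>0$ for some $l\ne i$. Put $w'=w+w_i(e_l-e_i)$, so that $(w',q)$ is feasible in (4.1). By (4.3), $s_l-s_i=w_i-w_l$, and therefore

$$\Lambda(w',q;x_n)=f(x_n)-w_i(s_l-s_i)-w_iw_l=f(x_n)-w_i^2.$$

Since $w'_i=0$, the slope of $\Lambda(w',q;\cdot)$ along $u_n$ is $\langle w',s\rangle-R\ge-R$. Hence $f(x_n)-f(x_{n+1})\le w_i^2+\omega_nR$. With (1.1) and (4.6) this gives $\delta(1-2\kappa)\omega_n\le w_i$, so

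$$\omega_n\le2A\rho/\delta. \tag{4.8}$$

Now suppose that $t_n\le\tau$ for all $n<N$. One can write $x_N=(1-\theta)x_0+\theta x'$ with $x'\in\Omega$ and $\theta\le t_N$. By (1.1) and convexity,

$$\delta\sum_{n<N}\omega_nG_n\le f(x_0)-f(x_N)\le\theta\langle f'(x_0),x_0-x'\rangle\le t_NG_0.$$

By (4.7), the steps of the first kind contribute at most $t_N/\sigma$ to $t_N$. By (4.8),

$$(1-1/\sigma)\,t_N\le2A\rho N/\delta.$$

Thus $t_N\le\tau$ if $N\le c_0\varepsilon^{2-2\nu}$, where $c_0=\eta\delta(1-1/\sigma)/(2A)$. Induction gives $t_N\le\tau\le\frac14$ for all such $N$. Finally, $r_N\ge z_N\ge\frac34\Gamma\varepsilon^\nu\ge\varepsilon^\nu$. QED

**Proof of Theorem 4.1.** (i) Apply Lemma 4.1 with $\varepsilon=\min\{\varepsilon_0,(c_0/N)^{1/(2\nu-2)}\}$.

(ii) Let $y_0\ne0$. Since $r_n$ is nonincreasing, one may assume that $r_n\to0$. By (4.4), a step with $\omega_n\le\beta$ satisfies

$$\frac{1-\beta}2\le\frac{y_{n+1}}{y_n}\le1-\omega_n\le\frac{z_{n+1}}{z_n}. \tag{4.9}$$

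Together with (4.4) for unit steps, this shows that $y_n$ never vanishes.

By (4.2)–(4.5), $G_n\le z_n+(A+2)|y_n|^\nu$ and $f(x_n)-f(\hat x_n)\ge z_n-2\Gamma|y_n|^\nu$. The unit step can therefore be rejected only if

$$z_n<C_1|y_n|^\nu,\qquad C_1=(A+2+2\Gamma)/(1-\delta). \tag{4.10}$$

During a run of nonunit steps, $z_n/|y_n|$ does not decrease, by (4.9). Since $y_n\to0$ and $\nu>1$, (4.10) shows that every such run is finite.

Let $n_1<n_2<\cdots$ be the indices that follow unit steps, and put $\varepsilon_j=|y_{n_j}|$. For large $j$, the point $x_{n_j}$ has the form required in Lemma 4.1. With $N_j=\lfloor c_0\varepsilon_j^{2-2\nu}\rfloor$ one obtains

$$r_{n_j+N_j}\ge\varepsilon_j^\nu\ge cN_j^{-\mu}\ge c(n_j+N_j)^{-\mu}.$$

This proves the first assertion.

Let $\nu=2$. Lemma 4.1 also gives $n_{j+1}>n_j+N_j\ge c\varepsilon_j^{-2}$. In the run that starts at $n_j$ one has $z_n\ge\Gamma\varepsilon_j|y_n|$. By (4.10), $|y_n|\ge c\varepsilon_j$ at its last rejection, and by (4.9) such a bound still holds when the unit step is taken. Since $\lambda\le1+A$, (4.3) and (4.4) give $|\hat y|\ge c|y|$. Hence $\varepsilon_{j+1}\ge c\varepsilon_j$. For $n_{j+1}\le n\le n_{j+2}$ it follows that

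$$r_n\ge y_n^2\ge\varepsilon_{j+2}^2\ge c\varepsilon_j^2\ge c/n.$$

QED

**Remark 4.1.** Part (ii) covers Armijo's rule. It also covers Goldstein's rule with nonunit steps chosen in $(0,\beta]$, which is always possible if $\beta^2\ge\delta/(1-\delta)$. Indeed, (4.2) and (4.4) give $r(\hat x_n)\le(1-\beta)r_n$. A rejection then implies $\beta r_n<\delta G_n$, so $g_n(\beta)<\delta/\beta^2\le1-\delta$, while $g_n(0+)=1$. Thus Theorems 3.3 and 3.4 of [1] become false when $\|x-\xi\|$ is replaced by $d(x)$.

**Remark 4.2.** The example for $\nu=2$ satisfies (1.4) with every larger exponent. For the conditional gradient method $G_n\ge r_n$, so Goldstein's and Armijo's rules always give $O(1/n)$. This proves the last entry of the table in Chapter 1.

## 5. Newton's Method

The operators $f''(x_n)$ need not satisfy (1.2) or (1.3). The next theorem shows that some such restriction is needed in Theorem 3.1. It also shows that Lipschitz continuity of $f''$ is not enough in Theorem 3.3.

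**Theorem 5.1.** *Let $M_n=f''(x_n)$.*

*(i) If $f''$ is Lipschitz continuous and (1.4) holds with $\nu=2$, each of the three rules gives $r_n\le Cn^{-2}$.*

*(ii) For every $\delta\in(0,\frac12)$ there is such a problem in a separable Hilbert space, with a Newton sequence for which $n^2r_n$ has a positive limit. Every subproblem along this sequence has a unique solution. Every $\omega_n$ is the unique line minimizer and also obeys Goldstein's rule.*

Part (i) uses the argument of [1, Lemma 4.1]. In part (ii) the iterates are prescribed first and the functional is fitted to them, as in the nonconvex examples of Cartis, Gould and Toint [15].

Convexity is preserved by the standard regularized maximum. Fix a smooth convex $\Theta$ with $\Theta(t)=\max\{t,0\}$ for $|t|\ge1$, and put

$$\operatorname{rmax}_\eta(F_1,F_2)=F_1+\eta\,\Theta\big((F_2-F_1)/\eta\big).$$

This is convex when $F_1$ and $F_2$ are. It is at least $\max\{F_1,F_2\}$, with equality where $|F_1-F_2|\ge\eta$.

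**Proof of (i).** Taylor's formula and (2.4) give $g_n(\omega)\ge1-\omega/2-C\omega^2/G_n$. Hence $g_n(\omega)>1-\delta$ for $\omega\le c\sqrt{G_n}$. Each rule therefore reduces $f$ by at least $cG_n^{3/2}\ge cr_n^{3/2}$, and the estimate follows.

**Proof of (ii).** *The parameters.* Choose numbers with

$$1<\alpha<2,\qquad\delta<\frac1{1+\alpha}<m<\frac12,\qquad2m<\kappa<1.$$

Let $v_0,v_1,v_2\in\mathbb R^2$ be unit vectors with sum zero, indexed modulo 3, and let $T$ be their convex hull. Define linear forms $l_i$ by

$$l_i(v_{i-1})=1,\qquad l_i(v_i)=-\alpha,\qquad l_i(v_{i+1})=\alpha-1.$$

They sum to zero and are at most 1 on $T$. The points $\sigma_i=(v_{i-1}-v_i)/3$ satisfy $\sigma_{i+1}-\sigma_i=v_i$. At $\sigma_i$ the form $l_i$ is positive and the other two are negative.

For $s=(s',s'')\in\mathbb R^2\times\ell^2$ and $w=(s,y)\neq0$, put

$$N(w)=t\log\sum_{i=0}^2\exp\big(l_i(s')/t\big),\qquad t=\varepsilon\|w\|,$$

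and let $N(0)=0$. The expression is jointly convex in $(s',t)$ and has a positive derivative in $t$. Hence $N$ is convex, and $\nabla_s^2N$ is bounded below by a positive multiple of $I$ at each point with $y\ne0$. Moreover $N$ is positively homogeneous and smooth off the origin, its derivatives of order $j$ are $O(\|w\|^{1-j})$, and

$$t\log3\le N\le\max_il_i(s')+t\log3.$$

Let $\{e_n\}$ be the unit vectors of $\ell^2$. With $\theta>2$, put $S_n=(\theta\sigma_n,e_n)$ and $V_n=S_{n+1}-S_n$. By symmetry, the numbers

$$U_0=-\langle\nabla_sN(S_n,1),V_n\rangle,\qquad U_1=\langle\nabla_sN(S_{n+1},1),V_n\rangle,\qquad N_1=N(S_n,1)$$

do not depend on $n$. As $\varepsilon\to0$, $U_0\to\alpha\theta$ and $U_1\to\theta$. Put

$$\zeta=\tfrac12U_1-1,\qquad\Gamma=\frac{\zeta(1-2m)}{(1-m)^2},\qquad\chi=1+\Gamma(1-m).$$

Fix $\theta$ close to 2, and then $\varepsilon$ small, so that

$$\zeta>0,\quad m\theta<\kappa,\quad\kappa+2\varepsilon\log3<1,\quad2\chi^2<m(U_0+2\chi),\quad\delta<\frac{U_1}{U_0+U_1}<\frac12. \tag{5.1}$$

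The fourth condition can be met because $m(1+\alpha)>1$.

*The set and a preliminary functional.* Let

$$\Omega=\{(s,y,z):\ s'\in\kappa T,\ \|s''\|\le1,\ \Gamma y^2\le z\le\Gamma\}.$$

By (5.1) there are numbers with $\sup_\Omega N<\kappa_1<\kappa_2<1$. The function $y^2/(1-N)$ is convex on $\{N<1\}$. Its difference from $y^2$ has derivatives of order $j\le3$ that are $O(\|w\|^{3-j})$ near the origin. Define

$$\phi_0=\operatorname{rmax}_1\big(y^2/(1-N),\ E(N-\kappa_1)\big)\quad\text{on }\{N<\kappa_2\},$$

and $\phi_0=E(N-\kappa_1)$ elsewhere. For a large constant $E$, the function $\phi_0$ is convex and nonnegative, with a bounded Lipschitz continuous Hessian on the whole space. It equals $y^2/(1-N)$ near $\Omega$.

*The iterates.* For $n\ge n_0$, with $n_0$ large, put

$$w_n=\frac{(S_n,1)}n,\qquad\omega_n=\frac1{m(n+1)},\qquad h_n=\frac{w_{n+1}-w_n}{\omega_n}=m(V_n,0)-mw_n.$$

The point $\hat w_n=w_n+h_n$ has last coordinate $\hat y_n=(1-m)/n$. Put

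$$\hat z_n=\Gamma\hat y_n^2=\zeta(1-2m)/n^2,\qquad z_{n_0}=\Gamma/n_0^2,\qquad z_{n+1}=z_n+\omega_n(\hat z_n-z_n).$$

Since $m\theta<\kappa$ and $m\sqrt2<1$, the points $\hat x_n=(\hat w_n,\hat z_n)$ and $x_n=(w_n,z_n)$ belong to $\Omega$. The numbers $Z_n=n^2z_n-\zeta$ satisfy

$$Z_{n+1}=\big(1-(m^{-1}-2)n^{-1}+O(n^{-2})\big)Z_n+O(n^{-2}).$$

Since $m<\frac12$, it follows that $n^2z_n\to\zeta$ and $n^2(\hat z_n-z_n)\to-2m\zeta$.

*The gradients.* By homogeneity,

$$\nabla_s\phi_0(w_n)=n^{-2}\nabla_sN(S_n,1)+O(n^{-3}),\qquad\partial_y\phi_0(w_n)=2/n+O(n^{-2}).$$

Therefore

$$n^2\big(\langle\nabla\phi_0(w_{n+1}),h_n\rangle+\hat z_n-z_n\big)\to m(U_1-2-2\zeta)=0.$$

Because $\|h_n\|$ is bounded away from zero, there are vectors $q_n=\nabla\phi_0(w_n)+o(n^{-2})$ with

$$\langle q_{n+1},h_n\rangle+\hat z_n-z_n=0. \tag{5.2}$$

*The Hessians.* Let $e_y$ be the unit vector in the $y$ direction, and let $\Pi_n$ be the orthogonal projector onto $h_n^\perp$. Then $\Pi_ne_y=e_y+O(1/n)$. Put $b_n=q_n+2\Gamma\hat y_ne_y$ and $\pi_n=-\langle b_n,h_n\rangle$. One has

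$$b_n=(2\chi/n)\,e_y+O(n^{-2}),\qquad n^2\pi_n\to m(U_0+2\chi).$$

The blocks of $H_n=\nabla^2\phi_0(w_n)$ satisfy

$$(c/n)I\le H_n^{ss}\le(C/n)I,\qquad H_n^{sy}=O(1/n),\qquad H_n^{yy}\to2.$$

Define

$$B_n=\pi_n^{-1}\,b_n\otimes b_n+\lambda_n\,\Pi_ne_y\otimes\Pi_ne_y+n^{-2}\Pi_n,$$

where $\lambda_n$ is determined by $B_n^{yy}=H_n^{yy}-J/n$ and $J$ is a constant. By (5.1),

$$\lambda_n\to2-\frac{4\chi^2}{m(U_0+2\chi)}\in(0,2).$$

Thus $B_n$ is positive definite for large $n$, and

$$B_nh_n=-b_n. \tag{5.3}$$

Also $B_n^{ss}=O(n^{-2})$ and $B_n^{sy}=O(1/n)$ for large $n$, with constants independent of $J$. Fixing $J$ large and then increasing $n_0$, one obtains

$$(c/n)I\le H_n-B_n\le(C/n)I. \tag{5.4}$$

*The functional.* Put

$$P_n(w)=\phi_0(w_n)+2\eta n^{-3}+\langle q_n,w-w_n\rangle+\tfrac12\langle B_n(w-w_n),w-w_n\rangle.$$

For $\rho<\frac12$ the balls $\|w-w_n\|\le\rho/n$ are disjoint, because the $e_n$ are orthonormal. They miss the hyperplane $y=0$ and accumulate only at the origin. On the shell $\rho/(2n)\le\|w-w_n\|\le\rho/n$, Taylor's formula and (5.4) give

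$$n^3(P_n-\phi_0)\le2\eta+o(1)-c\rho^2+C\rho^3.$$

Choose $\rho$, then $\eta$, then $n_0$, so that the right side is at most $-2\eta$. Define $\phi=\operatorname{rmax}_{\eta n^{-3}}(\phi_0,P_n)$ on the $n$th ball, and $\phi=\phi_0$ elsewhere. Then $\phi=\phi_0$ on each shell, and $\phi=P_n$ near $w_n$.

By (5.4), the derivatives of $P_n-\phi_0$ of order $j\le3$ are $O(n^{j-3})$ on the $n$th ball. By the chain rule the same is true of $\phi-\phi_0$. Hence $\phi$ is twice differentiable everywhere, including at the origin, and its Hessian is bounded, nonnegative and Lipschitz continuous.

Let $f=z+\phi$. The function $\phi$ is nonnegative and vanishes at the points of $\Omega$ with $y=0$. Thus $\Omega_f$ is the face $y=z=0$, $\ell=z$, and (1.4) holds with $\nu=2$.

*Verification.* The Newton subproblem at $x_n$ minimizes $z+P_n(w)$ on $\Omega$. This function is at least $\Gamma y^2+P_n(w)$, with equality at $\hat x_n$. By (5.3), the latter strictly convex function has zero gradient at $\hat w_n$. Hence $\hat x_n$ is the unique solution.

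By (5.2), the derivative of $f$ along $u_n$ vanishes at $x_{n+1}$. Since $B_{n+1}$ is positive definite, $\omega_n$ is the unique line minimizer. Finally,

$$r_n=z_n+\frac1{n^2(1-N_1/n)}+\frac{2\eta}{n^3}.$$

Consequently

$$n^2r_n\to1+\zeta,\qquad n^3(r_n-r_{n+1})\to2(1+\zeta)=U_1,\qquad n^2G_n\to m(U_0+U_1).$$

It follows that $g_n(1)\le(r_n-r_{n+1})/G_n\to0$ and $g_n(\omega_n)\to U_1/(U_0+U_1)$. By (5.1), Goldstein's rule rejects the unit step and accepts $\omega_n$ for all large $n$. Starting the sequence at such an index completes the proof. QED

**Remark 5.1.** Infinitely many dimensions were used only to keep the balls disjoint. Whether the order $n^{-2}$ is attained in a fixed finite dimension is not decided here. Nor is it decided whether the dimension in Theorem 4.1 must grow as $\delta\to0$.
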